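# Lottery Tickets of Minimum Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonzero initial biases turn pruning into a universal approximation scheme, but the known existence proofs pay for accuracy with width. Trained ReLU networks do not, since width $d+1$ suffices in dimension $d$. We ask how narrow a random network can be and remain universal under pruning. The two initializations of Fischer, Gadhikar and Burkholz give different answers. With their looks-linear initialization, pruning needs no additional neuron: a target of any even width $w\ge6$ is approximated by a subnetwork of a random network of the same width $w$, whose depth is logarithmic in $1/\epsilon$. With their He initialization, no fixed width suffices. Approximating Lipschitz functions to error $\epsilon$ then requires width $\sqrt{d\log_2(1/\epsilon)}+d/2$, which we show to be exact up to an absolute additive constant.

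## 1 Introduction

Strong lottery tickets (SLTs) are subnetworks of a randomly initialized network that perform well without training [1, 2, 3]. Fischer, Gadhikar and Burkholz [4] observed that SLTs of ReLU networks with zero biases cannot be universal approximators. They proposed biases whose scale decays geometrically with the layer, and combined them with two kinds of weights: independent He weights, and orthogonal weights in the mirrored looks-linear form. Their existence theorem requires a width that grows as the error $\epsilon$ decreases. It is proved for independent weights, and the orthogonal case is treated as approximately the same.

For trained networks, universality does not require growing width. Hanin and Sellke [5] proved that scalar ReLU networks of width $w$ and arbitrary depth are dense in $C([0,1]^d)$ if and only if $w\ge d+1$. What is the corresponding number when we may only prune? The answer shows that the two initializations of [4] are not interchangeable. It also gives a role to their deep biases, which wide networks can do without.

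Our contributions are the following. (i) We prove that looks-linear networks contain SLTs for targets of *exactly the same width* (Theorem 4.2). (ii) We deduce that for $d\ge4$ their minimum universal width is the smallest even integer that is at least $d+1$ (Corollary 4.3). (iii) We show that universality at width $d+1$ is impossible if only finitely many layers have biases (Proposition 2.1). (iv) We determine the minimum width under He initialization up to an additive constant (Theorem 5.1).

### 1.1 Related work

The first existence proof for SLTs needed polynomial overparameterization [6], which was reduced to a logarithmic dependence on $1/\epsilon$ in [7, 8]. For norm-bounded targets of width $w$ and depth $L$, Pensia et al. [8] use random subset sums [9] to obtain width $O(w\log(wL/\epsilon))$ at depth $2L$. Burkholz [10] lowers the depth to $L+1$ and notes that biases in the first layer suffice. The logarithmic factor in the width persists in recent work [11]. Additional depth has been exploited in [12] and, for binary weights, in [13]. We are not aware of an earlier theorem that gives arbitrary uniform accuracy at the width of the target, or that identifies the minimum width at unrestricted depth.

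Looks-linear initialization originates in [14, 15]. Lu et al. [16] showed that a deep narrow network with independent symmetric parameters eventually contains a dead layer, and that width $\log_2(D/\delta)$ keeps an unpruned network of depth $D$ alive with probability $1-\delta$. Our lower bound builds on their first observation.

We borrow three further ideas. Koehler et al. [17] and Urschel [18] factor matrices into a bounded number of block triangular ones, and we need a quantitative variant. Our choice of routes is related to the Marcus–Minc bound on diagonal products of doubly stochastic matrices [19]. We analyze it by a drift argument in the style of Hajek [20].

### 1.2 Notation

Let $\phi(x)=\max(x,0)$. Inputs lie in $[0,1]^d$ and are padded with zeros to $x^{(0)}\in\mathbb R^w$, where $w\ge d$. We use that inputs are nonnegative, so other boxes must first be shifted. A network of width $w$ and depth $D$ computes
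$$h^{(l)}=W^{(l)}x^{(l-1)}+b^{(l)},\qquad x^{(l)}=\phi(h^{(l)}),\qquad W^{(l)}\in\mathbb R^{w\times w},$$
and outputs $h^{(D)}_1$. A *ticket* $f_\epsilon$ is obtained by setting any of its individual weights and biases to zero. The tickets of an infinitely deep network are those of its initial segments. The supremum norm on $[0,1]^d$ is $\|\cdot\|_\infty$.

With $\sigma^2=2/w$ and independent layers, the initializations of [4] are as follows.

* **He:** all parameters are independent, with $W^{(l)}_{ij}\sim\mathcal N(0,\sigma^2)$ and $b^{(l)}_i\sim\mathcal N(0,\sigma^{2l})$.
* **Looks-linear:** $w=2n$ and
$$W^{(l)}=\begin{pmatrix}O&-O\\-O&O\end{pmatrix},\qquad b^{(l)}=\sigma^l\begin{pmatrix}\beta\\-\beta\end{pmatrix},$$
where $O$ is a Haar orthogonal $n\times n$ matrix and $\beta$ is an independent standard normal vector.

Dividing the weights of each layer $l$ by $\rho_l>0$ and its biases by $\rho_1\cdots\rho_l$ divides the output by $\prod_l\rho_l$ [4, Lemma 3.1]. We use the output scale $\lambda=\sigma^{-D}$ prescribed in [4]. Then $\lambda f_\epsilon$ is a ticket of the *normalized* network. In the He case its parameters are standard normal. In the looks-linear case they are $\pm Q$ and $\pm\beta$, where $Q=\sqrt n\,O$.

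The letters $C,c$ denote positive absolute constants whose values may change. Constants $C_d$ may depend on $d$.

## 2 Motivation: Two Obstacles to Pruning at Minimum Width

Why should a very deep network not be universal under pruning? The first obstacle concerns signs. An infinitely deep He network of fixed width almost surely has a layer whose weights and biases are all negative [16]. No mask passes a signal through it, so only finitely many tickets are nonconstant.

The second obstacle concerns biases. A wide network can create a constant neuron in its first layer and use it in place of all later biases [10]. At minimum width there is no room for this, whatever the weights are.

**Proposition 2.1.** *Consider any infinitely deep network of width $d+1$ in which only finitely many layers have nonzero biases. Its tickets, multiplied by arbitrary real numbers, are not dense in $C([0,1]^d)$.*

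A suitable initialization must therefore avoid dead layers and keep its biases usable at unbounded depth. We show next that the looks-linear scheme of [4] does both. The proofs that we defer are in Appendix A.

## 3 Signal Transport in Looks-Linear Networks

### 3.1 Lanes and Gains

Label the neurons of a layer by $(p,\tau)$ with $p\in[n]$ and $\tau=\pm1$. The normalized weight from $(p,\tau)$ to $(p',\tau')$ is $\tau\tau'Q_{p'p}$. Any two mirrored pairs in consecutive layers are thus joined by two disjoint positive edges. The unpruned network stores one signed number in each pair, but a pruned network can store two unrelated nonnegative numbers there.

We follow $n$ *lanes* through the network. Lane $a$ occupies a pair $p_a$ and has a signed *gain* $g_a$, initially $p_a=a$ and $g_a=1$. In each layer we choose a permutation $\pi$ and set
$$p_a'=\pi(p_a),\qquad q_a=Q_{p'_ap_a},\qquad g_a'=q_ag_a .$$
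Lane $a$ has two *channels* $(a,\tau)$. Channel $(a,\tau)$ sits in neuron $(p_a,\tau\operatorname{sign}g_a)$, whose activation we write as $|g_a|z_{a,\tau}$. We number $(a,+)$ and $(a,-)$ as $2a-1$ and $2a$, and renumber the input coordinates accordingly.

We always keep the edge from a channel to its next position, which has weight $|q_a|$. We always prune the edges between the two channels of a lane. With $z_0=1$, channel $i=(a,\tau)$ then evolves as
$$z_i'=\phi\Big(z_i+\sum_j m_{ij}X_{ij}z_j\Big),\qquad X_{ij}=\tau\tau'\,\frac{Q_{p_a'p_b}}{q_a}\,\frac{g_b}{g_a},\qquad X_{i0}=\frac{\tau\beta_{p'_a}}{q_ag_a}.\tag{1}$$
Here $j$ is $0$ or a channel $(b,\tau')$ of another lane, and the masks $m_{ij}\in\{0,1\}$ are free.

The coefficients $X_{ij}$ are useful only if the gains stay under control. The next lemma moves all gains at once in any prescribed directions.

**Lemma 3.1 (Steering).** *Let $n\ge3$ and $u\in\{\pm1\}^n$. There is a random permutation $\pi$, depending on $Q$ and on auxiliary randomness, such that for all $a\neq b$, with $\xi_a=\log Q_{\pi(a)a}^2$:*

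1. $u_a\,\mathbb E\,\xi_a\ge0.03$;
2. $\mathbb E\,e^{|\xi_a|/4}\le C$;
3. *$Q_{\pi(a)b}/Q_{\pi(a)a}$ has density at least $1/13$ on $[-1,1]$.*

This is where the bias scale of [4] matters. The biases decay by the factor $n^{-1/2}$ per layer, and the lemma says that each lane can be made to decay either faster or slower than that.

### 3.2 Computing in Place

Let $s\in(0,1]$, and let $I,J$ be sets of channels such that no lane meets both. A *move* of type $(s,I,J)$ multiplies $z\in\mathbb R_{\ge0}^w$ by $s$ and then performs
$$z_i\leftarrow\phi\Big(z_i+c_{i0}+\sum_{j\in J}c_{ij}z_j\Big)\qquad(i\in I).$$

**Lemma 3.2 (Execution of moves).** *Let $w\ge6$ be even, $R\ge2$ and $\eta,\delta\in(0,1)$. Fix the types of $K$ moves, each with $s\ge1/R$, and let $D\ge CK\log\frac{wKR}{\eta\delta}$. With probability at least $1-\delta$, there is a number $\kappa$ with*
$$\Gamma^{-1}\le|\kappa|\le\Gamma:=(2/\delta)^C$$
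*and the following property. For every choice of coefficients in $[-R,R]$, some ticket of the normalized looks-linear network of depth $D$ outputs $\kappa(z_1-z_2)$. Here $z$ results from $x^{(0)}$ by the $K$ moves, with each coefficient changed by at most $\eta$, independently of the input.*

Each coefficient is a subset sum of the values that one $X_{ij}$ takes in consecutive layers. All coefficients of a move are built in parallel, which is why the depth depends only logarithmically on $w$.

## 4 Existence of Lottery Tickets without Additional Width

A target layer may use all $w$ neurons, so we have no spare channel for a matrix product. Call a linear map $z_I\leftarrow z_I+Mz_J$ an *admissible shear* if no lane meets both $I$ and $J$.

**Lemma 4.1 (Factorization).** *Let $w\ge6$ be even. Let $A\in\mathbb R^{w\times w}$ have positive determinant and singular values in $[\zeta,1]$, and put $s=(\det A)^{1/w}$. Then $A/s$ is a product of at most $C$ admissible shears with $\|M\|_2\le C\zeta^{-C}$.*

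For a target with weight matrices $A_k$ and bias vectors $c_k$, define
$$\Lambda=\max\{1,\max_k\|c_k\|_2\}\,\prod_k\max\{1,\|A_k\|_2\}.$$

**Theorem 4.2 (Tickets at the width of the target).** *Let $\epsilon,\delta\in(0,1)$, and let $f$ be a network of even width $w\ge6$ and depth $L$. Consider a looks-linear network of the same width $w$ and depth*
$$D\ \ge\ CL\log\frac{wL\Lambda}{\epsilon\delta}.$$
*With probability at least $1-\delta$, it contains a ticket $f_\epsilon$ with $\|f-\lambda f_\epsilon\|_\infty\le\epsilon$.*

*Proof Idea.* To simulate one target layer, we add a large offset to every channel, so that the ReLUs act linearly. We apply the shears of Lemma 4.1, and then remove the offset and add the target bias in a single move. The ReLU of this last move is the ReLU of the target.

For spectral norms at most one and bounded biases, the random network has $O(w^2L\log(wL/\epsilon\delta))$ parameters. This is the same order as in [8], with the whole logarithmic factor moved from the width into the depth. At fixed $w$, the dependence on $\epsilon$ is optimal. Indeed, there are at most $2^{Dw(w+1)}$ tickets, and each approximates at most one of the constants $0,3\epsilon,6\epsilon,\ldots\le1$.

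**Corollary 4.3 (Minimum width).** *Let $w\ge6$ be even. Almost surely, the scaled tickets of an infinitely deep looks-linear network of width $w$ have the same closure in $C([0,1]^d)$ as the set of all networks of width $w$. They are dense if and only if $w\ge d+1$.*

*Proof.* Scaled tickets are networks of width $w$. Conversely, fix a target with rational parameters and a rational $\epsilon$. Since $\delta$ in Theorem 4.2 is arbitrary, almost surely some initial segment contains an $\epsilon$-approximation. There are countably many such pairs. The last claim follows from [5]. ∎

For odd $d\ge5$, the biases of [4] thus give universality at width exactly $d+1$. By Proposition 2.1, this is lost if they are set to zero beyond any fixed layer.

## 5 The Minimum Width under He Initialization

With independent weights, the width must grow as $\epsilon$ decreases. How fast? Let $\mathcal F_d$ be the set of functions $[0,1]^d\to[-1,1]$ that are 1-Lipschitz in the Euclidean norm, and put $H=d\log_2(1/\epsilon)$.

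**Theorem 5.1 (Width threshold).** *Fix $d\ge1$ and $\delta\in(0,1)$. For all sufficiently small $\epsilon$, He networks of width $w$ satisfy the following.*

*(a) Let $w\ge\sqrt H+d/2+6$. There is a depth $D\le C_d\,\epsilon^{-d}H^3$ such that, with probability at least $1-\delta$, the network contains for every $f\in\mathcal F_d$ a ticket with $\|f-\lambda f_\epsilon\|_\infty\le\epsilon$.*

*(b) Let $w\le\sqrt H+d/2-2$. There is an $f\in\mathcal F_d$ such that, with probability at least $1-\delta$, no ticket of the infinitely deep network is within $\epsilon$ of $f$, under any real output scale.*

*Proof Idea.* Describing a Lipschitz function takes about $2^H$ bits, so a ticket needs nearly $2^H$ useful layers. After about $2^{(w+1)(w-d+1)}$ layers we meet one in which at most $d-1$ neurons can fire. By the Borsuk–Ulam theorem, it merges inputs that no later layer can separate. Equating the two exponents gives the threshold.

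Conversely, we show that obstructions spread over several layers are not substantially more likely than this one. Menger's theorem then provides enough disjoint paths of positive weights to carry a small program through the network.

## 6 Discussion

At large width, the two initializations of [4] appear equivalent for pruning. At small width they differ qualitatively. Looks-linear tickets approximate every function that trained networks of the same width approximate, provided that the deep biases are kept. He networks need a width that diverges, although only as the square root of $\log(1/\epsilon)$.

These are existence results, and we make no claim that algorithms such as edge-popup [3] find the tickets. Theorem 4.2 leaves out the widths $2$ and $4$, and Theorem 5.1 leaves the additive constant open.

## A Theory

### A.1 Deep biases are necessary: Proof of Proposition 2.1

Let $G(y)=v^\top\phi(A_r\cdots\phi(A_1y))$, where $r\ge0$ and the $A_i$ are invertible matrices of size $d+1$.

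*Claim.* If $G(y)>0$, then the path component of $y$ in $\{G\ge0\}\setminus\{0\}$ contains two opposite points.

The claim holds for linear $G$, since $d+1\ge2$. It is preserved by precomposition with an invertible matrix. It remains to pass from $G$ to $G\circ\phi$.

Suppose $G(\phi(y))>0$. On the segment from $y$ to $\phi(y)$, the map $\phi$ is constant and nonzero. By the claim for $G$, a path in $\{G\ge0\}\setminus\{0\}$ leads from $\phi(y)$ to a point outside the open positive orthant. Stop it at its first point $p$ with a zero coordinate, say $p_k=0$. Up to that point, $G\circ\phi=G$. Continue along the segment from $p$ to $-e_k$, on which $\phi$ takes values in the nonnegative multiples of $p$. Then follow the segment from $-e_k$ to $-p$, on which $\phi=0$. The whole path avoids $0$, satisfies $G\circ\phi\ge0$, and contains $\pm p$. This proves the claim.

Now let the biases vanish after layer $K$. The first $K$ layers have finitely many masks. Hence there is a closed ball $B\subset[0,1]^d$ on which their preactivations and activations are affine under every mask. On $B$, every scaled ticket has the form $x\mapsto G(x,1)$ with $G$ as above, except that the matrices may be singular.

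Take a continuous $f$ that equals $1$ at the center $x_0$ of $B$ and $-1$ on $\partial B$. If a scaled ticket is within $1/2$ of $f$, then $G(x_0,1)>0$ and $G(x,1)<0$ on $\partial B$. These inequalities survive a small perturbation that makes the matrices invertible. By homogeneity, the path component of $(x_0,1)$ is then confined to the cone $\{t(x,1):t>0,\ x\in B\}$. This cone contains no opposite points, which contradicts the claim. ∎

### A.2 Steering: Proof of Lemma 3.1

Let $G\subseteq[n]$ be empty or of size at least two. Define
$$P_{ia}=O_{ia}^2\quad(a\notin G),\qquad P_{ia}=\frac1{|G|}\sum_{a'\in G}O_{ia'}^2\quad(a\in G).$$
This matrix is doubly stochastic. By Birkhoff's theorem, we can draw $\pi$ with $\mathbb P(\pi(a)=i\mid O)=P_{ia}$. Each row of $O$ is distributed as a uniform unit vector $\theta$. For every test function $F$, it follows that
$$\mathbb E\,F(O_{\pi(a),:})=\mathbb E\big[n\theta_{a'}^2F(\theta)\big],$$
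where $a'=a$ if $a\notin G$, and $a'$ is uniform in $G$ otherwise.

After weighting by $n\theta_{a'}^2$, the vector $(\theta_1^2,\dots,\theta_n^2)$ is Dirichlet with parameter $3/2$ at $a'$ and $1/2$ elsewhere. So $\theta_a^2$ is $\mathrm{Beta}(\frac32,\frac{n-1}2)$ if $a'=a$, and $\mathrm{Beta}(\frac12,\frac{n+1}2)$ otherwise. The corresponding means of $\log(n\theta_a^2)$ are $\mu_n$ and $\mu_n-2$, where
$$\mu_n=\log n+\psi(3/2)-\psi(n/2+1)$$
and $\psi$ is the digamma function. Since $\psi'(x+1)<1/x$, the sequence $\mu_n$ increases from $\mu_3=\log3-\frac23>0.43$ to the limit $\log2+\psi(3/2)<0.73$. We obtain
$$\mathbb E\,\xi_a=\mu_n\quad(a\notin G),\qquad \mathbb E\,\xi_a=\mu_n-2+2/|G|\le\mu_n-1\quad(a\in G).$$

If $\{a:u_a=-1\}$ is not a singleton, take it as $G$. If it is $\{a_0\}$, take $G=\emptyset$ with probability $0.2$, and otherwise let $G$ consist of $a_0$ and one uniformly chosen other index. Then $\mathbb E\,\xi_{a_0}=\mu_n-0.8\le-0.07$, and every other mean is $\mu_n-0.8/(n-1)\ge0.03$. This proves 1.

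Let $\alpha\in\{\frac12,\frac32\}$ be the first Beta parameter. For $t=\pm\frac14$, the $t$-th moment of $n\theta_a^2$ is
$$n^t\,\frac{\Gamma(\alpha+t)\,\Gamma(n/2+1)}{\Gamma(\alpha)\,\Gamma(n/2+1+t)}\le C,$$
where $\Gamma(\cdot)$ is the gamma function. This proves 2.

Finally, $a'\ne b$ with probability at least $1/2$. In that case the density of $\theta_b/\theta_a$ is the Cauchy density if $a'\ne a$, and the Cauchy density times $2/(1+t^2)$ if $a'=a$. Both exceed $2/13$ on $[-1,1]$, which proves 3. ∎

### A.3 Subset sums with controlled partial sums

We use Lueker's theorem [9] in the following form. Let $\eta\in(0,1/3)$, and take $N_0\ge C\log(1/\eta)$ independent $U[-1,1]$ variables. With probability at least $1-\eta$, every $t\in[-\frac12,\frac12]$ is within $\eta$ of one of their subset sums.

Our sums pass through a ReLU after every term, so we need a refinement.

**Lemma A.1.** *Let $\eta\in(0,1/3)$, and take a sequence of $N\ge C\log(1/\eta)$ independent $U[-1,1]$ variables. With probability at least $1-2\eta$, for every $t\in[-1,1]$ there is a subsequence whose sum $\hat t$ is within $\eta$ of $t$ and is zero or has the sign of $t$, and whose partial sums are all at least $\min(0,\hat t)$.*

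*Proof.* For $|t|\le\eta$, use the empty subsequence. Otherwise the sign condition follows from the error bound.

Take three consecutive blocks of lengths $CN_0$, $N_0$ and $CN_0$. By Hoeffding's inequality and Lueker's theorem, the following hold with probability at least $1-2\eta$. The positive terms of the first block sum to at least $N_0+2$. The negative terms of the third block sum to at most $-N_0-4$. Lueker's conclusion holds for the middle block.

Select positive terms from the first block until their sum $P$ lies in $[N_0+2,N_0+3]$. Select negative terms from the third until their sum $-P'$ satisfies $|t-P+P'|\le\frac12$. From the middle block, select a sum within $\eta$ of $t-P+P'$. The partial sums are nonnegative in the first two blocks and decrease to $\hat t$ in the third. ∎

### A.4 Execution of moves: Proof of Lemma 3.2

Divide the $D-1$ hidden layers into $2K+1$ rounds. The first $2K$ have length $T=\lfloor(D-1)/(2K+1)\rfloor$, and the last takes the remaining layers. Each move receives two rounds. Its multiplication by $s$ is only bookkeeping: we replace $z$ by $sz$ and every $g_a$ by $g_a/s$.

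**Control of the gains.** In each round, lane $a$ has a fixed level $\gamma_a>0$. Put $Y_a=\log(g_a^2/\gamma_a^2)$. In each layer, apply Lemma 3.1 with $u_{p_a}=-1$ if $Y_a\ge0$, and $u_{p_a}=1$ otherwise. The resulting routes do not depend on the coefficients of the moves.

By parts 1 and 2 of that lemma and Taylor's formula, there are absolute constants $\alpha\in(0,1/8]$ and $\rho<1$ with $\mathbb E\,e^{-\alpha u_p\xi_p}\le\rho$ for all $p$. Let $V_a=e^{\alpha|Y_a|}$. From $e^{|x|}\le e^x+e^{-x}$ we obtain
$$\mathbb E[V_a'\mid\text{past}]\le\rho V_a+C.\tag{2}$$

For two lanes $a\ne b$, put $V=V_a+V_b$ and $\bar\rho=(1+\rho)/2$. Call a step *balanced* if $V\le B$ before it. If the absolute constant $B$ is large enough, (2) bounds $\mathbb E[V'\mid\text{past}]$ by $\bar\rho V$ at unbalanced steps and by $B\bar\rho V$ at balanced steps. Before a balanced step, $|g_a|$ and $|g_b|$ are within a factor $B_1=B^{1/(2\alpha)}$ of their levels.

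For a move of type $(s,I,J)$, set $\gamma_a=1/(B_1^2R)$ on the lanes that meet $I$, and $\gamma_a=1$ on the others. In the last round, all levels are $1$. Between rounds, $V_a$ grows by a factor of at most $R^C$. Since $T\ge C\log R$, induction with (2) gives $\mathbb EV_a\le C$ at the end of every round and $\mathbb EV_a\le R^C$ at its start.

Let $N_t$ count the balanced steps among the first $t$ steps of a round. Then $V_t\,\bar\rho^{-t}B^{-N_t}$ is a supermartingale. As $V_t\ge1$, Markov's inequality gives, for a small absolute $c_1>0$,
$$\mathbb P(N_T\le c_1T)\le R^C\bar\rho^{\,T}B^{c_1T}\le R^Ce^{-cT}.\tag{3}$$

**Uniform samples.** Fix a round of a move, a channel $i\in I$ in lane $a$, and $j\in J\cup\{0\}$. Let $b$ be the lane of $j$, or any lane other than $a$ if $j=0$. At a balanced step, the conditional density of $X_{ij}/R$ is at least $c$ on $[-1,1]$:

* For $j\neq0$, this follows from (1), Lemma 3.1(3), and $R\le|g_b/g_a|\le CR$.
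* For $j=0$, we have $R\le1/|g_a|\le CR$. By Lemma 3.1(2), $c\le|q_a|\le C$ with probability at least $1/2$. The numerator $\beta_{p'_a}$ is an independent standard normal variable.

The conditional law is therefore a mixture in which $U[-1,1]$ has a fixed weight $c_2>0$. Using auxiliary randomness, mark the balanced steps at which this component is drawn. Each balanced step is marked with conditional probability $c_2$. The marked values, continued by fresh samples after the round ends, are independent and uniform. By (3) and Hoeffding's inequality, the round has at least $cT$ marks, except with probability $R^Ce^{-cT}$.

Apply Lemma A.1 to the first $\lfloor cT\rfloor$ marked values, with tolerance $\eta\delta/(CRKw^2)$. Take a union bound over all rounds and all $i,j$. With probability at least $1-\delta/2$, in every round every number in $[-R,R]$ is approximated within $\eta$ by a subsequence of each $X_{ij}$, with the sign and partial sum properties of Lemma A.1.

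**Execution.** In the first round of a move we realize its positive coefficients, and in the second its negative ones. Within a round, the values $z_j\ge0$ with $j\in J\cup\{0\}$ do not change. Let $S_t$ be the total increment that (1) sends to channel $i$ in the first $t$ steps. The coefficients of the round have a common sign, so $S_t\ge\min(0,S_T)$. Iterating (1) turns $z_i\ge0$ into
$$\max\Big\{z_i+S_T,\ \max_{1\le t\le T}(S_T-S_t)\Big\}=\phi(z_i+S_T).$$
The first round adds a nonnegative amount. The two rounds together thus perform the move with perturbed coefficients.

**Output.** In the last round all $m_{ij}$ are zero. At the output neuron, keep only the two edges from lane $1$. The output is $\kappa(z_1-z_2)$ with $\kappa=Q^{(D)}_{1p_1}g_1$. The variable $(Q^{(D)}_{1p_1})^2/n$ is $\mathrm{Beta}(\frac12,\frac{n-1}2)$ and independent of $g_1$. Together with $\mathbb EV_1\le C$, this gives $\mathbb E\,e^{\alpha|\log\kappa^2|}\le C$. Markov's inequality yields the bound on $\kappa$ with probability at least $1-\delta/2$. ∎

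### A.5 Factorization: Proof of Lemma 4.1

Split the channels into the first $n$ and the last $n$, and consider the *block shears*
$$\mathcal U(M)=\begin{pmatrix}\mathrm{Id}&M\\0&\mathrm{Id}\end{pmatrix},\qquad\mathcal L(M)=\begin{pmatrix}\mathrm{Id}&0\\M&\mathrm{Id}\end{pmatrix}.$$
Write $[X,Y]=XYX^{-1}Y^{-1}$ and $E_{ij}(t)=\mathrm{Id}+te_ie_j^\top$.

For even $n$, block shears are admissible. For odd $n$, only the lane $\{n,n+1\}$ meets both halves. We then split $M$ into its first $n-1$ rows, its last row without the first entry, and that entry $t$. The first two parts give admissible shears. The third gives $E_{n,n+1}(t)=[E_{n,1}(t),E_{1,n+1}(1)]$, a product of four admissible shears. The case of $\mathcal L(M)$ follows by transposition. It therefore suffices to factor $A/s$ into boundedly many block shears.

Put $\omega(X)=\mathcal U(X)\mathcal L(-X^{-1})\mathcal U(X)$. Whitehead's identity expresses $\mathcal D(X):=\operatorname{diag}(X,X^{-1})$ as $\omega(X)\,\omega(-\mathrm{Id})$. If $B_1B_2=[X,Y]$, then
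$$\operatorname{diag}(B_1,B_2)=\mathcal D(X)\,\mathcal D(Y)\,\mathcal D((YX)^{-1})\,\mathcal D(B_2^{-1}),$$
which is a product of 24 block shears. We use this in two cases, both with $\det(B_1B_2)=1$.

* *$B_1,B_2$ are orthogonal.* In a suitable orthonormal basis, $B_1B_2$ is a direct sum of plane rotations and an identity. Let $X$ rotate by half the angles, and let $Y$ reflect each plane. Then $[X,Y]=X^2=B_1B_2$.
* *$B_1,B_2$ are diagonal with entries in $[\zeta,1/\zeta]$.* Order the entries of $B_1B_2$ so that their partial products lie in $[\zeta^2,\zeta^{-2}]$. This is achieved by choosing a factor at least $1$ when the current product is at most $1$, and a factor at most $1$ otherwise. Let $X$ be the diagonal matrix of partial products, and $Y$ the cyclic shift in this order. Then $[X,Y]=B_1B_2$.

Now take a singular value decomposition $A/s=U\Sigma V$ with $U,V\in SO(w)$. The matrix $\Sigma$ falls under the second case. The cosine–sine decomposition gives
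$$U=\operatorname{diag}(U_1,U_2)\,\Theta\,\operatorname{diag}(U_3,U_4),$$
where the $U_i$ are orthogonal and $\Theta$ rotates each coordinate plane $(i,n+i)$ by an angle $\vartheta_i$ of at most a right angle.

The two outer factors have equal determinants. If these are $-1$, insert the square of $\operatorname{diag}(-1,1,\dots,1)$ on both sides of $\Theta$. This makes both determinants $1$ and reverses one angle. The outer factors then fall under the first case. Finally,
$$\Theta=\mathcal U(M)\,\mathcal L(M')\,\mathcal U(M),\qquad M=\operatorname{diag}\big(-\tan\tfrac{\vartheta_i}2\big),\quad M'=\operatorname{diag}(\sin\vartheta_i).$$
The same argument applies to $V$. Every block used has norm at most $\zeta^{-2}$. ∎

### A.6 Tickets at the width of the target: Proof of Theorem 4.2

Let $\Gamma$ be as in Lemma 3.2. Set
$$Z=\sqrt w+L+1,\qquad\zeta=\frac{\epsilon}{C\,\Gamma\Lambda LZ},\qquad R=(wL/\zeta)^C,\qquad\eta=\zeta\,(wRZ)^{-C},$$
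choosing the constants large enough in this order.

**Preparation.** By the rescaling in Section 1.2, $f/\Lambda$ is computed by a network with $\|A_k\|_2,\|c_k\|_2\le1$. Replace its output layer by a ReLU layer that writes $\phi(\pm f/(2\Lambda))$ into coordinates $3$ and $4$, and zero elsewhere. We now have $L$ maps $z\mapsto\phi(A_kz+c_k)$ with the same norm bounds. Their states have norm at most $Z-1$.

For $k=1,\dots,L-1$ in turn, exchange two neurons of layer $k$ if $\det A_k<0$. This does not change the function. The matrix $A_L$ is singular. Hence every $A_k$ has a singular value decomposition with both orthogonal factors in $SO(w)$. Raise the singular values below $\zeta$ to $\zeta$, and call the result $\tilde A_k$. Lemma 4.1 gives $\tilde A_k=sE_r\cdots E_1$ with admissible shears $E_j$, $r\le C$ and $s\in[\zeta,1]$.

**One layer.** Choose $\Omega=CZ\zeta^{-C}$ so that $\|E_j\cdots E_1z\|_2\le\Omega$ for all $j$ and all $\|z\|_2\le Z$. Let $\mathbf 1$ be the all-ones vector, and apply in order
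$$z\mapsto z+\Omega\mathbf 1,\qquad z\mapsto E_j(z-\Omega\mathbf 1)+\Omega\mathbf 1\quad(j=1,\dots,r),\qquad z\mapsto\phi(sz-s\Omega\mathbf 1+c_k).$$
For nonnegative inputs of norm at most $Z$, all intermediate states are nonnegative. These maps are therefore moves, the first and last with $J=\emptyset$. Their coefficients lie in $[-R,R]$, and their composition is $\phi(\tilde A_kz+c_k)$.

There are at most $C$ of these moves, each with Lipschitz constant at most $(wR)^C$. Changing their coefficients by $\eta$ thus changes the result by at most $\eta(wRZ)^C\le\zeta Z$. The simulated layer is therefore within $2\zeta Z$ of the target layer.

The target layers are 1-Lipschitz. By induction, the error after $k$ layers is at most $2k\zeta Z\le1$, and the simulated states keep norm at most $Z$.

**Output.** Add one move of type $(1,\{1,2\},\{3,4\})$, and apply Lemma 3.2 to all $K\le CL$ moves. The lemma holds for all coefficients simultaneously, so those of the last move may depend on $\kappa$. We choose
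$$z_1\leftarrow\phi(z_1+y),\qquad z_2\leftarrow\phi(z_2-y),\qquad y=\frac{2\Lambda}{\kappa}(z_3-z_4),$$
which is allowed because $2\Lambda\Gamma\le R$. Without errors, $z_1=z_2=0$ before this move, and the output is $\kappa y=f$. With errors, the output differs from $f$ by at most
$$C(\Gamma+\Lambda)L\zeta Z+C\Gamma\eta Z\le\epsilon.$$
Both $\log R$ and $\log(1/\eta)$ are at most $C\log\frac{wL\Lambda}{\epsilon\delta}$, so the stated depth suffices. ∎

### A.7 Sufficient width for He networks: Proof of Theorem 5.1(a)

We work with the normalized network. Asymptotic notation refers to $\epsilon\to0$ with $d$ fixed. By discarding neurons, we may assume $w=\lceil\sqrt H+d/2+6\rceil$. Put $k=d+4$ and $\eta=\epsilon^{d+2}$.

**Step 1: a program.** We use $k$ registers: the inputs $x_1,\dots,x_d$, a constant $e=1$, and $m,a,t$, which start at zero. The instruction $z_i\Leftarrow\nu z_j$ means $z_i\leftarrow\phi(z_i+\nu z_j)$.

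Take a grid of $O(2^H)$ points $p\in[0,1]^d$ with $\ell_1$ covering radius $\epsilon/4$. For each $p$, run:

1. $a\Leftarrow(f(p)+2)e$.
2. For each $i$: $t\Leftarrow x_i$; $t\Leftarrow-p_ie$; $a\Leftarrow-t$; $t\Leftarrow-8e$.
3. For each $i$: $t\Leftarrow p_ie$; $t\Leftarrow-x_i$; $a\Leftarrow-t$; $t\Leftarrow-8e$.
4. $a\Leftarrow-m$; $m\Leftarrow a$; $a\Leftarrow-8e$.

At the end, $m=\max_p\phi(f(p)+2-\|x-p\|_1)$, which is within $\epsilon/2$ of $f(x)+2$.

Suppose that all coefficients are changed by at most $\eta$. The instructions with $-8e$ still reset their registers exactly, and each grid point adds $O(\eta)$ to the error in $m$. The total additional error is $O(\epsilon^2)$.

We append two instructions $a\Leftarrow\nu_1m$ and $t\Leftarrow\nu_2e$, whose coefficients are chosen in Step 5.

**Step 2: typical events.** Group the layers strictly between the first and the last into *cells* of two layers. Group the cells into *windows* of $M=\lceil H^3\rceil$ cells. We use one window per instruction and one final window, so $D=O(2^HH^3)$.

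Call a cell *good* if the following holds for each of its input neurons $p$, each of its output neurons $p'$, and each of the intervals $[\frac13,\frac12]$, $[2,3]$ and $[-3,-2]$. At least $k+1$ middle neurons have a positive weight from $p$ whose product with their weight to $p'$ lies in that interval. Cells are independent, and by a binomial tail bound each is bad with probability at most $e^{-cw}$.

The following events have probability $1-o(1)$.

* Every window has at most $H$ bad cells, and the first and last windows have none. Indeed, $Me^{-cw}=o(1)$ and $2^H(Me^{-cw})^H=o(1)$.
* Every parameter has absolute value in $[e^{-H},e^H]$.
* The first layer has $d+1$ distinct neurons, one with a positive weight from each input and one with a positive bias.
* The output neuron has a weight in $[1,2]$ and a weight in $[-2,-1]$.

**Step 3: disjoint positive paths.** We claim that the following also has probability $1-o(1)$. Any $k$ input neurons of a good cell can be joined to any $k$ output neurons of a later good cell, in some order, by $k$ vertex-disjoint paths of positive weights.

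Suppose this fails. By Menger's theorem, a set $\mathcal Z$ of fewer than $k$ neurons meets all positive paths between the two sets. Let $S_l$ consist of the neurons of layer $l$ that are reachable from the starting set by positive paths avoiding $\mathcal Z$. Let $T_l$ consist of the other neurons of that layer outside $\mathcal Z$. All weights from $S_l$ to $T_{l+1}$ are negative.

Since both cells are good, $T_l$ is empty at the output of the first cell, and $S_l$ is empty at the input of the second. No layer has both $|S_l|\le2$ and $|T_l|\le2$. Starting from the output of the first cell, take the first layer with $|S_l|\le2$, and the last layer before it with $|T_l|\le2$. Renumber the layers of this stretch as $0,\dots,r$, where $r\ge1$.

Move neurons from $S_0$ to $T_0$, and from $T_r$ to $S_r$, until $|T_0|=|S_r|=2$. The weights from $S_l$ to $T_{l+1}$ remain negative for $0\le l<r$. Put
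$$v=w-4,\qquad a_l=|S_l|-2,\qquad b_l=|T_l|-2.$$
Then $0\le a_l,b_l\le v$ and $b_0=a_r=0$. Consequently,
$$\sum_{l<r}(a_l+b_{l+1})=\sum_{l\le r}(a_l+b_l)\ge(r+1)v-k.$$
Since $a_lb_{l+1}\ge v(a_l+b_{l+1}-v)$, the number of weights forced to be negative is
$$\sum_{l<r}(a_l+2)(b_{l+1}+2)\ \ge\ (v+2)\big((r+1)v-k\big)-rv^2\ =\ v(v-k)+2(r+1)v-2k.$$

There are at most $D$ positions for the stretch and $3^{(r+1)w}$ choices of the sets. The failure probability is therefore at most
$$D\,2^{2k-v(v-k)}\sum_{r\ge1}\big(2^8(3/4)^w\big)^{r+1}.$$
Our choice of $w$ gives $v\ge\sqrt H+k/2$, and hence $v(v-k)\ge H-k^2/4$. The bound is $O(H^3(3/4)^{2w})=o(1)$, which proves the claim.

**Step 4: running the program.** Assume all these events. None of them depends on $f$. We store register $z_i$ in a neuron with activation $g_iz_i$, where $g_i>0$. The first layer sets this up with $|\log g_i|\le H$, using fully pruned neurons for the three zero registers.

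Call a cell *free* if it and its neighbors are good. Every maximal run of non-free cells begins and ends with a good cell. By Step 3, we can carry all registers across it. Each non-free cell changes each $\log g_i$ by at most $2H$, and a window has at most $3H+2$ such cells.

In a free cell, we can send the registers to any distinct output neurons through distinct middle neurons. Given levels $\gamma_i$, we multiply $g_i$ by a factor in $[2,3]$ if $g_i\le\gamma_i$, and by a factor in $[\frac13,\frac12]$ otherwise. Let
$$\Delta=\max_i\operatorname{dist}\big(\log(g_i/\gamma_i),\,[-\log3,\log3]\big).$$
A free cell replaces $\Delta$ by at most $\max(0,\Delta-\log2)$.

Suppose that $\gamma_i=27/u$, that all other levels are $1$, and that $\Delta=0$ before a free cell. One more middle neuron then lets us perform $z_i\Leftarrow\pm yz_j$, with the sign of our choice. Here $y=qg_j/g_i'$, where $q\in[2,3]$ and $g_i'$ is the new gain, so $u/125\le y\le u$. We call this an *offer* of size $u$. Accepting or declining it does not affect the gains.

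To execute $z_i\Leftarrow\nu z_j$ with $|\nu|\le8$, make 125 offers of each size $u=8,4,2,\dots$, ending with the first size that is at most $\eta$. Accept an offer, with the sign of $\nu$, whenever $y$ does not exceed the part of $|\nu|$ that remains. By induction, at most $u$ remains after the offers of size $u$. All increments have the same sign, so they compose to $z_i\Leftarrow\hat\nu z_j$ with $|\nu-\hat\nu|\le\eta$. Afterwards, reset all levels to $1$.

In one window there are $O(H)$ offers, level changes and non-free cells. Each raises $\Delta$ by $O(H)$. If $\Delta\le2H(3H+2)$ at the start of the window, then within $O(H^2)<M$ cells the instruction is finished and $\Delta$ has returned to zero. The remaining non-free cells leave $\Delta\le2H(3H+2)$ at the end of the window. By induction, every instruction is executed.

**Step 5: output.** The final window has no bad cell, so it ends with all gains in $[\frac13,3]$. In its last cell, send $a$ and $t$ to neurons with output weights $\omega_a\in[1,2]$ and $\omega_t\in[-2,-1]$. Prune all other output parameters.

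The final gains $g_a,g_t$ do not depend on the coefficients of the program. We may therefore choose $\nu_1=1/(\omega_ag_a)$ and $\nu_2=2/(|\omega_t|g_t)$, both at most $6$. The output is $m-2+O(\eta)$, which is within $\epsilon/2+O(\epsilon^2)\le\epsilon$ of $f$. ∎

### A.8 Necessary width for He networks: Proof of Theorem 5.1(b)

Call a layer a *bottleneck* if all incoming weights and biases of its neurons $d,\dots,w$ are negative. These neurons then vanish under every mask. A layer is a bottleneck with probability $2^{-(w+1)(w-d+1)}$, and
$$(w+1)(w-d+1)\le(w+1-d/2)^2\le(\sqrt H-1)^2.$$
With probability $1-o(1)$, there is thus a bottleneck among the first $D_0=\lceil2^{H-\sqrt H}\rceil$ layers. Fix such a network.

Its initial segments of depth at most $D_0$ have at most
$$2^{w(w+1)D_0+1}=\exp\big(o(\epsilon^{-d})\big)\tag{4}$$
masks in total. This bounds the number of tickets of depth at most $D_0$. Every deeper ticket is a function of the activations at the first bottleneck. These form a continuous map $\Phi:[0,1]^d\to\mathbb R^{d-1}$, and (4) also bounds the number of possible maps $\Phi$.

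We now draw a random target. Let $r=6\epsilon$, and pack $N=\lfloor1/(4r)\rfloor^d$ cubes of side $4r$ into $[0,1]^d$. For each center $p$, draw $j_p\in[d]$ and $\tau_p\in\{\pm1\}$ independently and uniformly. On that cube, put
$$f(p+y)=\tfrac13\,\tau_p\,y_{j_p}\min\{1,\ 2-\max_i|y_i|/r\},$$
and put $f=0$ elsewhere. Then $f\in\mathcal F_d$.

Fix a map $\Phi$. By the Borsuk–Ulam theorem, each cube has a $y$ with $\max_i|y_i|=r$ and $\Phi(p+y)=\Phi(p-y)$. With probability at least $1/d$ we have $|y_{j_p}|=r$, and then $|f(p+y)-f(p-y)|=4\epsilon$. In that case no function of $\Phi$ is within $\epsilon$ of $f$. Some function of $\Phi$ therefore approximates $f$ with probability at most $(1-1/d)^N$.

Next fix a ticket of depth at most $D_0$ and the sign of its output scale. In each cube, with probability at least $1/(2d)$, we have $j_p=1$ and the scaled ticket times $\tau_p$ is nonpositive at $p+re_1$. The error at that point is then at least $2\epsilon$. Some multiple of the ticket therefore approximates $f$ with probability at most $2(1-\frac1{2d})^N$.

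Since $N$ has order $\epsilon^{-d}$, a union bound with (4) shows that some scaled ticket approximates $f$ only with probability $o(1)$, taken over both the network and $f$. By averaging, the same bound holds for one fixed $f\in\mathcal F_d$. ∎
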